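# How Many Random Shortest Paths Separate a Minor-Free Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dou, Götte, Hillebrandt, Scheideler, and Werthmann separate a weighted graph of diameter below $\mathcal D$ by a simple random process. It joins two random nodes by an approximate shortest path, deletes the nodes within distance about $\epsilon\mathcal D$ of the path, and repeats until no ball of radius $\mathcal D$ holds more than $7/8$ of the $n$ nodes. They show that $O(k\epsilon^{-1}\log n)$ paths suffice w.h.p. on $k$-path separable graphs. We determine how far the dependence on $\epsilon$ can be improved.

For $n\ge\epsilon^{-2}$, we construct planar graphs on which the process needs $\Omega(\epsilon^{-1/2})$ paths with probability $9/10$, even if it uses exact shortest paths. We also prove that $O(\epsilon^{-1/2}+\log n)$ paths suffice w.h.p. on every graph that excludes a fixed minor. If only the paths are deleted ($\epsilon=0$), planar graphs can require $\Omega((n/\log n)^{1/3})$ paths, and $O(n^{1/3})$ suffice for every fixed excluded minor. In contrast, graphs that are $k$-path separable only for their given edge lengths can require $\Omega(k/\epsilon)$ paths.

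The upper bounds rest on an extension of Klawe and Leighton's cubic lower bound for planar permutation networks. It holds for every fixed excluded minor, and it applies as soon as an exponentially small fraction of the permutations can be routed.

## 1 Introduction

This paper studies the cost of separating a graph with random shortest paths. Let $G=(V,E,\ell)$ be an undirected graph with $n$ nodes and positive edge lengths. We write $B_G(X,\rho)$ for the set of nodes within distance $\rho$ of $X$. Given $\mathcal D>0$, we call a subgraph $G'$ *separated* if every ball $B_{G'}(v,\mathcal D)$ has at most $7n/8$ nodes. A deleted set that leaves a separated graph is a *weak separator*.

Dou et al. [DGH+24] use weak separators to build low-diameter decompositions in distributed and parallel models. They find them by sampling, without computing an embedding. Their analysis applies to the following graphs.

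**Definition 1 ($k$-Path Separability [AG06, DG10]).** Consider a graph with edge lengths and node weights. A *$k$-path separator* consists of at most $k$ paths that are deleted in rounds. Each is a shortest path in the graph left by the earlier rounds, and every component left at the end has at most half of the total weight.

1. A graph with edge lengths is *$k$-path separable* if it has such a separator for unit node weights and all remaining components are again $k$-path separable.
2. A graph is *universally $k$-path separable* if each induced subgraph has such a separator for all edge lengths and node weights.

We take the universal notion from Diot and Gavoille [DG10], who prove that it is closed under minors. Dou et al. use this closure as well.

### 1.1 The Sampling Process

The following is the algorithm of [DGH+24, Section 3].

**Definition 2 (Sampling Process).** Fix $\mathcal D>0$ and $\epsilon\in[0,1]$, and let $G_0=G$. Step $i$ works as follows.

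1. Choose a node $v_i$ of $G_{i-1}$ uniformly at random.
2. Compute a $2$-approximate shortest path tree from $v_i$ in its component of $G_{i-1}$. A node is *eligible* if its tree distance from $v_i$ is at most $4\mathcal D$.
3. Choose an eligible node $w_i$ uniformly at random. Let $P_i$ be the tree path from $v_i$ to $w_i$.
4. Obtain $G_i$ by deleting a set $B_i$ with $B_G(P_i,\epsilon\mathcal D/2)\subseteq B_i\subseteq B_G(P_i,\epsilon\mathcal D)$.

The trees and the sets $B_i$ may depend arbitrarily on the past. The process is *exact* if all trees are exact shortest path trees. We let $\tau$ be the first $i$ for which $G_i$ is separated.

Suppose that $G$ is $k$-path separable and has diameter below $\mathcal D$. Dou et al. prove that $\tau=O(k/\epsilon)$ with constant probability and that $\tau=O(k\epsilon^{-1}\log n)$ w.h.p. Their reason is that a sampled path often hits a hidden path separator and then removes an $\Omega(\epsilon)$ fraction of one of its relevant subpaths.

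Every step costs two shortest path computations, and the steps are sequential. We therefore ask whether the factor $1/\epsilon$ is necessary, and whether the neighborhoods are needed at all.

### 1.2 Related Work

**Path Separators:** Graphs that exclude a fixed minor have separators made of a constant number of shortest paths [AG06]. Włodarczyk [Wło26] recently computed shortest path decompositions of polylogarithmic depth for these graphs in near-linear sequential time. These constructions choose their paths deliberately. We know of no earlier lower bound for the sampling process, and of no upper bound that improves on its factor $1/\epsilon$.

**Permutation Networks:** A permutation network can join its $t$ terminals by node-disjoint paths according to any pairing. Following work on grid layouts [CS78, AKL+91], Klawe and Leighton [KL92] proved the tight bound of $\Omega(t^3)$ nodes for planar networks. This is the closest earlier result to our Theorem 3.

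Our lower bound borrows the idea of stacking monotone paths that bend around the terminals from permutation layouts [CS78] and from Pach and Wenger [PW01]. There, all pairs are known in advance and the designer picks the routes. Here, the pairs arrive one at a time and the routes must be shortest paths.

**Separators and Decompositions:** We use the padded decompositions of Conroy and Filtser [CF25], and separators for region intersection graphs. Lee [Lee17] introduced these graphs, but the proof of his separator theorem has a gap. We rely instead on Davies, Rzążewski, Spalding-Jamieson, and Walczak [DRSW26], and on a flow lemma of Korhonen and Lokshtanov [KoL24] that the gap does not affect.

### 1.3 Our Contribution & Structure of This Paper

Our first theorem shows that the neighborhoods are necessary and limits what they can achieve. Throughout, logarithms are binary and $t$ is an integer.

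**Theorem 1 (Lower Bounds for Planar Graphs).** *There is a constant $C$ such that the following holds for all $t\ge2$. Suppose that*

* *(a) $n\ge Ct^4$ and $0\le\epsilon\le 1/(Ct^2)$, or*
* *(b) $n\ge Ct^3\log t$ and $0\le\epsilon<1/(2n)$.*

*Then there are a value $\mathcal D$ and a planar $n$-node graph, with polynomially bounded integer edge lengths and diameter below $\mathcal D$, on which the exact process has $\Pr[\tau>t]\ge 9/10$. This holds however ties are broken.*

Thus, $\Omega(\epsilon^{-1/2})$ paths can be needed when $n\ge\epsilon^{-2}$, and $\Omega((n/\log n)^{1/3})$ when $\epsilon=0$. Our second theorem shows that both exponents are the right ones.

**Theorem 2 (Upper Bounds for Restricted Graphs).** *There is a constant $C$ such that, for all $\mathcal D>0$ and $\epsilon\in[0,1]$, the sampling process has $\Pr[\tau>2t]\le 2e^{-t/4}$ in both of the following cases.*

* *(a) $G$ is $K_r$-minor-free with $r\ge3$, and*
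$$t\ge C\min\left\{\epsilon^{-1/2}\,r^2\log^{5/2}r,\ \ n^{1/3}(r\log r)^{4/3}\right\}.$$
* *(b) $G$ is universally $k$-path separable, $\epsilon>0$, and $t\ge Ck\,\epsilon^{-1/2}\log^6(2k/\epsilon)$.*

The decomposition of [DGH+24] runs the process with $\epsilon=\Theta(1/\log^2n)$, where their bound is $O(\log^3 n)$ paths for a fixed excluded minor. By Theorems 1 and 2, the worst case over $K_r$-minor-free graphs is $\Theta(\log n)$ for every fixed $r\ge5$.

Their proof uses one separator for the given edge lengths and nothing more. Under that assumption alone, their factor $k/\epsilon$ is optimal.

**Proposition 1 (A Lower Bound for Fixed Edge Lengths).** *For all $k\ge1$ and $0<\epsilon\le1/10$, there is a $k$-path separable weighted graph of diameter below $\mathcal D=1$ on which the exact process has $\tau\ge k\lfloor1/(4\epsilon)\rfloor$ with probability at least $9/10$.*

Theorem 2 follows from a lower bound on disjoint paths. Fix *sources* $x_1,\dots,x_t$ and *sinks* $z_1,\dots,z_t$. For a permutation $\pi$, a *$\pi$-linkage* is a family of $t$ node-disjoint paths whose $i$th path joins $x_i$ to $z_{\pi(i)}$. Its *size* is its total number of nodes.

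**Theorem 3 (Linkages in Minor-Free Graphs).** *For every $K>1$, there is a $c_K>0$ with the following property. Let $G$ be $K_r$-minor-free with $r\ge3$, and fix $t$ sources and $t$ sinks. If at least $K^{-t}\,t!$ permutations have a linkage of size at most $\Lambda$, then*
$$\Lambda\ge c_K\,\frac{t^3}{(r\log r)^4}.$$

In particular, the cubic bound of Klawe and Leighton holds for every fixed excluded minor.

Our lower bounds concern the sampling process and not the existence of separators. They also leave some gaps:

* For $\epsilon=0$, the bounds differ by a factor of $\log^{1/3}n$.
* For $1/(2n)\le\epsilon\le n^{-1/2}$, our lower bound is only $\Omega(n^{1/4})$.
* A clique on $2k$ nodes is universally $k$-path separable and needs $\Omega(k)$ steps. So neither exponent in $k\epsilon^{-1/2}$ can be lowered, but we do not show that the product is necessary.

Section 2 presents the lower bounds. Section 3 treats linkages, and Section 4 derives the upper bounds. The full proofs of the three theorems are in Appendices A to C.

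## 2 Lower Bounds for the Sampling Process

### 2.1 Why Planar Graphs Can Absorb Many Paths

The graph behind Theorem 1 is a strip of width $\Theta(t^2)$ in the diagonal lattice. Almost all of its nodes are leaves, attached to $\Theta(t)$ *hubs* at height $\Theta(t)$. Lower edges are slightly shorter than higher ones.

A shortest path between two hubs therefore descends, runs along the earlier paths, and climbs again. Later paths must pass over its two endpoints. The deleted paths pile up in layers, while the unused hubs stay above the pile and remain close to each other. The whole strip has diameter $O(t^2)$ times its shortest edge length. For $\epsilon\ll t^{-2}$, the neighborhood of a path is thus just the path.

We never determine the shortest paths explicitly. Instead, we maintain a left-to-right path, the *shield*, that lies above everything deleted so far. A shortest path between two points below the shield never rises above it.

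For part (b), we can no longer afford so many leaves that every endpoint is a leaf. An endpoint high up in the strip forces the shield even higher. We make room for this with $O(\log t)$ levels of increasingly wide detours. Level $z$ has $O(t^3/2^z)$ nodes, and using it costs us $O(2^z)$ hubs. All levels contribute equally to the expected loss, which explains the logarithm.

The construction and the full proof are in Appendix A.

### 2.2 Why a Single Separator Gives No Improvement

*Proof of Proposition 1.* Let $p=\lfloor1/(4\epsilon)\rfloor$. Take $k$ disjoint paths with $p$ *inner* nodes each and edges of length $2\epsilon$. Add $N=100(kp)^2$ *outer* nodes, and join each of them to all inner nodes by edges of length $1/3$.

The diameter is at most $2/3$. Each of the $k$ paths is shorter than $1/2$ and is therefore a shortest path. Deleting them leaves isolated nodes, so the graph is $k$-path separable.

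Every edge is longer than $\epsilon$, so a step deletes only its path. If both endpoints are outer nodes, this path has at most one inner and two outer nodes. The probability that an inner endpoint is drawn in the first $kp-1$ steps is hence at most $2(kp)^2/(N-2kp)<1/10$. Otherwise, an inner node survives these steps. It is within distance $1/3$ of at least $N-2kp>7n/8$ remaining nodes. ∎

## 3 Linkages in Restricted Graphs

A *region intersection graph* over $G$ has connected node sets of $G$ as its nodes. Two of them are adjacent if they intersect.

**Definition 3 (Separator Constant).** For a minor-closed class $\mathcal G$, let $\sigma_{\mathcal G}(N)$ be the least $\sigma\ge1$ with the following property. Every connected region intersection graph over a member of $\mathcal G$, with at most $N$ nodes and $m\ge1$ edges, has a set of at most $\sigma\sqrt m$ nodes whose removal leaves components with at most $2/3$ of its nodes.

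**Lemma 1 (Separators for Region Intersection Graphs, cf. [DRSW26, KoL24]).**

1. *For $K_r$-minor-free graphs with $r\ge 3$, we have $\sigma_{\mathcal G}(N)=O(r\log r)$.*
2. *For $F$-minor-free graphs with $|V(F)|+|E(F)|\le q$, and $N\ge2$, we have $\sigma_{\mathcal G}(N)=O(\sqrt q\log N)$.*

*Proof.* A region intersection graph over an $F$-minor-free graph excludes the $1$-subdivision of $F$ as an induced minor. Indeed, take the union of the regions in each branch set of such a model. These unions are connected and intersect exactly as the subdivision prescribes, which yields an $F$-minor.

Now (1) is [DRSW26, Theorem 1.8]. It gives $m$-edge graphs without the $1$-subdivision of $K_r$ as an induced minor a balanced separator of size $O(r\log r\sqrt m)$. For (2), an $N$-node, $m$-edge graph without an induced minor $F'$ has a balanced separator of size $O(\log N\sqrt{(|V(F')|+|E(F')|)\,m})$. This combines [KoL24, Lemma 4.4] with the $O(\log N)$ line embedding of [FHL08, Theorem 3.1]; see [DRSW26, Propositions 2.1–2.3]. ∎

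Our main technical result is the following. With Lemma 1(1), it implies Theorem 3.

**Proposition 2 (A Generic Linkage Bound).** *For every $K>1$, there is a $C_K$ with the following property. Let $G$ belong to a minor-closed class $\mathcal G$, and fix $t$ sources and $t$ sinks. If at least $K^{-t}\,t!$ permutations have a linkage of size at most $\Lambda$, then $t^3\le C_K\,\sigma_{\mathcal G}(6t)^4\,\Lambda$.*

The proof first ties almost all terminals together in groups of at least three. The ties are connected sets that do not depend on the permutation, and a typical linkage meets each of them in only $O(\sqrt{\Lambda/t})$ paths. This part works in every graph.

If $\Lambda$ is small, the ties and a typical linkage form a sparse region intersection graph. Its separators give a balanced coloring of the terminals that respects the permutation and almost all ties. There are too few such colorings to account for $K^{-t}\,t!$ permutations.

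The full proof is in Appendix B.

## 4 Upper Bounds for the Sampling Process

While the graph is not separated, most steps of the process link two uniformly random nodes. The resulting paths are short and far apart. To turn length into size, we contract the clusters of a low-diameter decomposition.

**Lemma 2 (Low-Diameter Decompositions, cf. [CF25]).** *Let $G$ be a weighted $K_r$-minor-free graph with $r\ge3$, and let $\Delta>0$. There is a random partition of $G$ into connected clusters, each of diameter at most $\Delta$ in the metric of $G$, that cuts every edge $e$ with probability at most $\beta\ell_e/\Delta$, where $1\le\beta=O(\log r)$.*

*Proof.* By [CF25, Theorem 2], there is a random partition into sets of diameter at most $\Delta$ in which each ball of radius $\gamma\Delta$ stays whole with probability at least $e^{-O(\gamma\log r)}$, for all $\gamma$ below an absolute constant. This gives the bound for short edges, and it is trivial for the others. Splitting the sets into their components cuts no further edge. ∎

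For $\Delta=\epsilon\mathcal D/2$, the sampled paths remain disjoint after the contraction, and each has $O(\beta/\epsilon)$ nodes in expectation. Proposition 2 then gives $t^3=O(\sigma^4t\beta/\epsilon)$, which is the source of the exponent $1/2$. The trivial bound $\Lambda\le n$ gives the exponent $1/3$. To keep the dependence on $k$ nearly linear, we show that universally $k$-path separable graphs exclude a minor with only $O(k\log^3(2k))$ edges.

The full proof is in Appendix C.

## A Full Analysis of Theorem 1

### A.1 The Construction

Let $H=2t+2$. Let $m=2^{Z+1}$ be the power of two with $1000t\le m<2000t$, and let $W=4mH$. Thus $Z=O(\log t)$ and $W=O(t^2)$.

**(Step 1) The Lattice.** The *points* are the integer pairs $(x,y)$ with $0\le x\le W$, $y\ge0$, and $x+y$ even. Lattice edges join $(x,y)$ to $(x+1,y\pm1)$. By parity, no two of them cross.

A *profile* is a lattice path with one point $(x,f(x))$ for each $x=0,\dots,W$. We identify it with the function $f$. We use two facts.

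* **(P1)** The pointwise maximum of profiles is a profile, and each of its edges belongs to one of them. Indeed, heights at the same $x$ differ by an even number, so a profile that maximizes $f(x)+f(x+1)$ is highest at both $x$ and $x+1$.
* **(P2)** A lattice path that starts strictly above a profile $f$ cannot get below it without meeting it. Indeed, $y-f(x)$ is even and changes by at most $2$ along an edge.

**(Step 2) Tents and Lanes.** The *floor* is the profile $b(x)=x\bmod 2$. For each *level* $z=0,\dots,Z$, divide $[0,W]$ into $m/2^z\ge2$ intervals of length $2^{z+2}H$. With $h=(z+1)H$, the *tent* over such an interval $[a,c]$ is the profile
$$T(x)=\begin{cases}h+b(x)&\text{if }x\in[a,c],\\ \max\{b(x),\,h-\operatorname{dist}(x,[a,c])\}&\text{otherwise.}\end{cases}$$
Its *support* is $[a-h,c+h]$, and it equals $b$ outside its support. Since $h$ is smaller than the length of a neighboring interval, every tent touches the floor somewhere in $[0,W]$.

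A *lane* is a profile $f+2i$, where $f$ is the floor or a tent and $0\le i\le t$. The *slopes* of a tent's lane are its parts over the closed intervals $[a-h,a]$ and $[c,c+h]$. Lanes of level $z$ stay below height $(z+2)H$. Let $U$ be the union of all lanes.

**(Step 3) Nodes.** The *hubs* are the $m$ points $(x,H)$ for which $x$ is the midpoint of an interval of level $0$. Each hub lies on the tent over its interval. The *core nodes* are the hubs, the points on slopes, and the points of $U$ with $x\in\{0,W\}$.

Every lane through any other point of $U$ agrees there with the same vertical shift of the floor. Such a point therefore has exactly two edges in $U$. We suppress these points. Then we attach leaves to the hubs, as evenly as possible, until there are $n$ nodes. The resulting graph $G$ is planar. We view its paths between core nodes as paths in $U$. Note the following consequence.

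* **(P3)** If an edge of $U$ is incident to a profile contained in $U$ but does not belong to it, then their common point is a core node.

**(Step 4) Lengths.** Let $M=2(Z+2)H$. A lattice edge with ends at heights $y$ and $y'$ gets length $M+y+y'\le2M$. An edge of $G$ between core nodes gets the total length of its lattice edges. Leaf edges get length $M$. Every profile in $U$ has length at most $D_0:=2MW$.

Each lane $f+2i$ meets the lane $b+2i$. By (P2), any fixed tent of level $0$ meets all the lanes $b+2i$. So any two core nodes are connected through at most five lanes, and $G$ has diameter at most $5D_0+2M<6D_0$.

In case (a), we set $\mathcal D=6D_0$. In case (b), we set $\mathcal D=2Mn$. Since $U$ has at most $W(Z+2)H=O(t^3\log t)$ lattice edges, this value exceeds the total length of all edges if $C$ is large. In both cases, $\mathcal D\ge 6D_0$ and $\epsilon\mathcal D<M$ for large $C$. Hence **each step deletes exactly the nodes of its path.**

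### A.2 Analysis

*Band $0$* consists of the core nodes with $y\le H$. For $1\le z\le Z+1$, *band $z$* consists of those with $zH<y\le(z+1)H$. The nodes of band $Z+1$ are the *top nodes*.

To a node in band $z\le Z$, we assign a tent of level $z$ whose interval contains its $x$-coordinate. The node lies on or below this tent. We set $\omega(u)=2^{z+1}$ for nodes $u$ in band $z$, and $\omega(u)=2$ for leaves.

**Lemma 3 (Counting).** *The number $n_0$ of core nodes is $O(t^3)$, and their total $\omega$-weight is $O(t^3\log t)$. The support of the tent assigned to $u$ contains the $x$-coordinates of at most $\omega(u)$ hubs. If $u$ is a hub, it contains only that of $u$.*

*Proof.* Only tents of level at least $z-1$ have lanes that reach band $z$, and there are at most $4m/2^z$ such tents. Each has $t+1$ lanes. Each lane has $O(H)$ slope and boundary points in the band. The hubs and the ends of the floor lanes add $O(t)$ nodes to band $0$. So band $z$ has $O(t^3/2^z)$ nodes, which gives both sums.

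An interval of level $z$ holds $2^z$ hubs. Outside it, the hubs are at horizontal distances $2H,6H,\dots$ from its ends. The support adds margins of length $(z+1)H$. Each margin holds no hub if $z=0$, and at most $2^{z-1}$ hubs otherwise. ∎

We now follow the exact process and maintain a profile $g_i$, starting from $g_0=b$. The *shield* after step $i$ is
$$\Gamma_i=g_i+2i.$$
If $P_i$ has no core node, let $g_i=g_{i-1}$. Otherwise, consider the first and the last core node of $P_i$. Each is an endpoint of $P_i$ or the hub of an endpoint. We *charge* those of them that lie strictly above $\Gamma_{i-1}$. Then $g_i$ is the maximum of $g_{i-1}$ and the tents assigned to the charged nodes. If a top node is charged, we abandon the analysis.

By (P1), $g_i+2j$ is a path in $U$ for all $0\le j\le t$. A hub is *buried* once its $x$-coordinate lies in the support of a tent that we have used. Otherwise, it is *open*.

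**Lemma 4 (Shield).** *Let $i\le t$, and suppose that no top node is charged in the first $i$ steps. Then all core nodes deleted in these steps lie strictly below $\Gamma_i$.*

*Proof.* We use induction on $i$. Let $\gamma=g_i+2(i-1)$, so that $\Gamma_{i-1}\le\gamma=\Gamma_i-2$. By induction, all core nodes on $\gamma$ belong to $G_{i-1}$. It suffices to show that no point of $P_i$ lies strictly above $\gamma$.

The first and last core node of $P_i$ lie on or below $\gamma$, whether or not they are charged. Suppose that $P_i$ rises strictly above $\gamma$ between them. By (P2), it has a subpath $Q$ whose ends lie on $\gamma$ and whose interior is nonempty and lies strictly above $\gamma$. By (P3), both ends are core nodes.

For every strip $[x,x+1]$ between the two ends, $Q$ has a lattice edge in this strip. That edge has both ends on or above $\gamma$, and at least one strictly above. So it is strictly longer than the edge of $\gamma$ in the same strip. Replacing $Q$ by the corresponding part of $\gamma$ gives a shorter walk in $G_{i-1}$, a contradiction. ∎

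**Lemma 5 (Open Hubs).** *Under the assumptions of Lemma 4, suppose that at most $m/10$ hubs are buried after step $i$. Then:*

1. *$G_i$ contains $\Gamma_i$ and all core nodes above it, and they lie in one component.*
2. *This component contains more than $7n/8$ leaves of open hubs, and all remaining leaves of open hubs are within distance $\mathcal D$ of each other in $G_i$.*

*In particular, $\tau>i$.*

*Proof.* By Lemma 4, no core node on or above $\Gamma_i$ has been deleted. From a core node above $\Gamma_i$, follow any path of $G$ to $\Gamma_i$ until it first meets $\Gamma_i$. By (P2) and (P3), this is a path in $G_i$. This proves (1).

At an open hub $(x,H)$, we have $\Gamma_i(x)=2i<H$. The tent through the hub touches the floor, so following it leads to $\Gamma_i$ within length $D_0$. Hence the remaining leaves of open hubs are within distance $3D_0+2M<\mathcal D$ of each other.

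At most $2t$ leaves have been deleted, since leaves can only be endpoints. So at least $\frac9{10}(n-n_0-m)-2t$ leaves of open hubs remain. This exceeds $7n/8$ if $C$ is large. ∎

**Proof of Theorem 1(a).** Suppose that all endpoints drawn before step $i\le t$ were leaves. Then only hubs have been charged. By Lemma 3, at most $2t\le m/10$ hubs are buried, and every buried hub has itself been deleted.

By Lemma 5, $v_i$ is a core node with probability at most $8n_0/(7n)$. If $v_i$ is a leaf whose hub has been deleted, then $w_i=v_i$. If it is any other leaf, its hub is open. Then more than $7n/8$ nodes are eligible, and $w_i$ is a core node with probability at most $8n_0/(7n)$.

The probability of drawing a core node in the first $t$ steps is therefore at most $16tn_0/(7n)$. This is at most $1/10$ for $n\ge Ct^4$. If no core node is drawn, Lemma 5 gives $\tau>t$. ∎

**Proof of Theorem 1(b).** Here the eligible nodes in step $i$ are the whole component of $v_i$. By Lemma 3, $\sum_{u\in V}\omega(u)\le3n$ if $C$ is large.

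Let $X_i$ be the total $\omega$-weight charged in step $i$ if $X_1+\dots+X_{i-1}\le m/10$, and let $X_i=0$ otherwise. A top node has weight $2m$. So as long as this sum is at most $m/10$, no top node has been charged and at most $m/10$ hubs are buried.

Condition on such a past. By Lemma 5, $v_i$ is uniform on more than $7n/8$ nodes. If its component does not contain $\Gamma_{i-1}$, it has no core node above $\Gamma_{i-1}$, and nothing is charged. Otherwise, $w_i$ is also uniform on more than $7n/8$ nodes. A leaf has the same weight as its hub, so $X_i\le\omega(v_i)+\omega(w_i)$. Hence
$$\mathbf E[X_i]\le 2\cdot\frac{3n}{7n/8}<7.$$
By Markov's inequality, $\Pr[X_1+\dots+X_t>m/10]\le70t/m<1/10$. Outside this event, Lemma 5 gives $\tau>t$. ∎

## B Full Analysis of Theorem 3

We prove Proposition 2. Write $\sigma=\sigma_{\mathcal G}(6t)$ and fix an integer $J>(64eK)^5$. Assume for contradiction that
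$$t^3>C_K\,\sigma^4\Lambda, \tag{1}$$
where $C_K$ is sufficiently large in terms of $K$. Since $\Lambda\ge t$, this makes $t$ as large as we need in terms of $K$.

Let $\Pi$ be the given set of permutations. For each $\pi\in\Pi$, fix a linkage $\mathcal L_\pi$ of size at most $\Lambda$. We treat the sources and sinks as $2t$ distinct *terminals*, even if a source and a sink sit at the same node. Set
$$\lambda=\left\lceil\sqrt{\Lambda/t}\,\right\rceil\quad\text{and}\quad R=1000\lambda.$$

### B.1 The Construction

**(Step 1) Two Reference Linkages.** Fix $\pi_1\in\Pi$ and let $s=\lceil t/100\rceil$. At most $\binom ts(t-s)!=t!/s!$ permutations agree with $\pi_1$ in $s$ or more places. For large $t$, this is less than $K^{-t}\,t!$. So some $\pi_2\in\Pi$ agrees with $\pi_1$ in at most $t/100$ places.

For a node set $Y$, let $\nu_\pi(Y)$ be the number of paths of $\mathcal L_\pi$ that meet $Y$. Define
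$$\varphi(Y)=\frac13\Bigl(\nu_{\pi_1}(Y)+\nu_{\pi_2}(Y)+\frac1{|\Pi|}\sum_{\pi\in\Pi}\nu_\pi(Y)\Bigr).$$
Since the paths of a linkage are disjoint, adding one node to $Y$ raises $\varphi(Y)$ by at most $1$.

**(Step 2) Arms.** For each terminal $u$ and each $j\in\{1,2\}$, walk from $u$ along its path in $\mathcal L_{\pi_j}$. Stop when the set of visited nodes has $\varphi\ge R$, or when the path ends. We call this set an *arm* of $u$. Every arm has $\varphi\le R+1$, and every node lies in at most four arms.

A terminal $u$ is *saturated* if one of its arms has $\varphi\ge R$. In that case, we fix such an arm $Y_u$. Otherwise, both arms of $u$ are entire paths, and they contain the partners of $u$ under $\pi_1$ and $\pi_2$.

**(Step 3) Bridges.** Repeat the following for as long as possible. Choose a path with at most $\lambda$ nodes that avoids all previously chosen paths and meets $Y_u$ for at least three saturated terminals $u$ that are not yet grouped. Call this path a *bridge*, and make three of these terminals a group.

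**(Step 4) Ties.** We define a multigraph $A$ on the terminals. Its edges are the *ties*, and each has a *witness*.

* For a group $u_1,u_2,u_3$ with bridge $Q$, add the ties $u_1u_2$ and $u_2u_3$. Their witnesses are $(Y_{u_1},Q,Y_{u_2})$ and $(Y_{u_2},Q,Y_{u_3})$.
* For each unsaturated terminal, add a tie to each of its two partners. The witness is the corresponding arm.

The multigraph $A$ has at most $4t$ edges and maximum degree at most $4$. Every arm and every bridge occurs in at most two witnesses.

### B.2 Analysis

**Lemma 6 (Few Components).** *$A$ has at most $0.7t$ components.*

*Proof.* Let $X$ be the union of the bridges. There are at most $2t/3$ of them, so $|X|\le t\lambda$. Let $S_0$ be the set of saturated terminals that remain ungrouped.

Fix $\pi\in\Pi$. Delete $X$ from the paths of $\mathcal L_\pi$, and cut what is left into fragments of at most $\lambda$ nodes. This gives at most $t+|X|+\Lambda/\lambda\le3t\lambda$ fragments. Since Step 3 has ended, each fragment meets $Y_u$ for at most two $u\in S_0$. Each node of $X$ lies on at most one path of $\mathcal L_\pi$ and in at most four arms. Therefore,
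$$\sum_{u\in S_0}\nu_\pi(Y_u)\le2\cdot3t\lambda+4t\lambda=10t\lambda.$$
This holds for every $\pi\in\Pi$, so it also holds with $\varphi$ in place of $\nu_\pi$. As $\varphi(Y_u)\ge R$, we get $|S_0|\le t/100$.

At most $2t/100$ terminals have the same partner under $\pi_1$ and $\pi_2$. Every terminal that is neither one of these nor in $S_0$ lies in a component of $A$ with at least three terminals. So $A$ has at most $2t/3+3t/100\le0.7t$ components. ∎

For $\pi\in\Pi$, let $I_\pi$ be the intersection graph of the arms, the bridges, and the paths of $\mathcal L_\pi$. It is a region intersection graph over $G$ with at most $6t$ nodes.

**Lemma 7 (Few Intersections).** *For at least half of all $\pi\in\Pi$, the graph $I_\pi$ has at most $120tR$ edges.*

*Proof.* There are at most $5t$ arms and bridges, and each such set $Y$ has $\varphi(Y)\le2R$. Every path of a reference linkage carries two arms. So $Y$ meets at most $2\nu_{\pi_1}(Y)+2\nu_{\pi_2}(Y)\le6\varphi(Y)\le12R$ arms. Bridges do not meet each other. Hence there are at most $60tR$ edges among the arms and bridges.

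The paths of $\mathcal L_\pi$ do not meet each other either. On average over $\pi\in\Pi$, a set $Y$ meets at most $3\varphi(Y)\le6R$ of them. This gives at most $30tR$ further edges on average, and Markov's inequality finishes the proof. ∎

**Lemma 8 (Coloring).** *If $I_\pi$ has at most $120tR$ edges, then the terminals can be colored with $J$ colors such that*

1. *$x_i$ and $z_{\pi(i)}$ have the same color for all $i$,*
2. *each color has at most $2t/J$ sinks, and*
3. *at most $0.08t$ ties have ends of different colors.*

*Proof.* Repeatedly remove a balanced separator from every component of $I_\pi$ with more than $t/J$ nodes. Each round treats at most $6J$ components, and there are $O(\log J)$ rounds. By Definition 3, the removed set $S$ has size $O(J\log J)\cdot\sigma\sqrt{t\lambda}$. By (1), we have $\lambda\le2\sqrt{\Lambda/t}<2t/(\sigma^2\sqrt{C_K})$. Thus $|S|\le t/100$ if $C_K$ is large enough.

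Divide the paths of $\mathcal L_\pi$ into classes. Paths in the same component of $I_\pi-S$ form one class, and each path in $S$ forms its own class. Every class has at most $t/J$ paths. Assign the classes one by one to the color that currently has the fewest paths. Then no color receives more than $2t/J$ paths. Give each terminal the color of its path. This ensures properties 1 and 2.

Consider a tie $uu'$. The path of $u$, the sets of the witness, and the path of $u'$ form a walk in $I_\pi$. So $u$ and $u'$ have the same color unless this walk meets $S$. An arm or a bridge occurs in at most two of these walks. A path occurs in at most eight, since it has two terminals of degree at most $4$. Hence at most $8|S|\le0.08t$ ties have ends of different colors. ∎

**Proof of Proposition 2.** The multigraph $A$ does not depend on $\pi$. To specify a coloring as in Lemma 8, first choose the ties whose ends have different colors. There are at most $2^{4t}$ choices. By Lemma 6, deleting these ties leaves at most $0.78t$ components, and each component has one color. So there are at most $2^{4t}J^{0.8t}$ such colorings.

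By properties 1 and 2, each coloring serves at most $(2t/J)^t$ permutations. With Lemma 7 and $t!\ge(t/e)^t$, we obtain
$$\Bigl(\frac{t}{2eK}\Bigr)^t\le\frac{|\Pi|}2\le2^{4t}J^{0.8t}\Bigl(\frac{2t}{J}\Bigr)^t=\Bigl(\frac{32\,t}{J^{1/5}}\Bigr)^t.$$
This contradicts $J>(64eK)^5$. ∎

## C Full Analysis of Theorem 2

Let $G$ belong to a minor-closed class $\mathcal G$ for which Lemma 2 holds with parameter $\beta$. Let $C_{32}$ be the constant of Proposition 2 for $K=32$. We call $t$ *large* if
$$t^3>C_{32}\,\sigma_{\mathcal G}(6t)^4\cdot\min\{n,\ 2t(1+8\beta/\epsilon)\}. \tag{2}$$
For $\epsilon=0$, the minimum is $n$.

### C.1 Random Pairs Are Rarely Linkable

Call $t$ pairs of nodes *linkable* if they can be joined by paths of length at most $4\mathcal D$ whose pairwise distances in $G$ exceed $\epsilon\mathcal D/2$. Such paths are disjoint.

**Lemma 9 (Random Pairs).** *If $t$ is large, then $t$ independent uniform pairs from $V\times V$ are linkable with probability at most $16^{-t}$.*

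*Proof.* Suppose not. We can generate the pairs as $(x_i,z_{\pi(i)})$, where all $x_i$ and $z_j$ are independent uniform nodes and $\pi$ is a uniform permutation. So for some fixed sources and sinks, at least $16^{-t}\,t!$ permutations are linkable. Fix paths for each of them. They form linkages of size at most $n$. If the minimum in (2) is $n$, this contradicts Proposition 2.

Otherwise, $\epsilon>0$. Apply Lemma 2 with $\Delta=\epsilon\mathcal D/2$ and contract all clusters. The resulting graph belongs to $\mathcal G$. No cluster meets two paths of the same linkage, since their distance exceeds $\Delta$. So each linkage yields a linkage for the same permutation between the images of the terminals.

A path of length at most $4\mathcal D$ meets at most $1+8\beta/\epsilon$ clusters in expectation. By Markov's inequality, each contracted linkage has size at most $2t(1+8\beta/\epsilon)$ with probability at least $1/2$. Hence some partition achieves this for at least $\frac12\,16^{-t}\,t!\ge32^{-t}\,t!$ permutations. This again contradicts Proposition 2. ∎

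**Lemma 10 (Stopping Time).** *If $t$ is large, then $\Pr[\tau>2t]\le2e^{-t/4}$.*

*Proof.* Draw independent uniform pairs $(x_i,y_i)\in V\times V$ for $i=1,\dots,2t$, and use them to drive the process.

* If $x_i\in G_{i-1}$, set $v_i=x_i$ and compute the tree. Then set $w_i=y_i$ if $y_i$ is eligible, and draw $w_i$ afresh otherwise.
* If $x_i\notin G_{i-1}$, draw both endpoints afresh.

This gives the distribution of Definition 2. Call step $i$ *good* if $(v_i,w_i)=(x_i,y_i)$ or if $G_{i-1}$ is already separated.

If $G_{i-1}$ is not separated, it has a ball of radius $\mathcal D$ with more than $7n/8$ nodes. Suppose that $x_i$ and $y_i$ both lie in this ball. Their distance in $G_{i-1}$ is at most $2\mathcal D$, so their tree distance is at most $4\mathcal D$, and the step is good.

Each step is thus good with probability at least $49/64>3/4$, whatever the past. By Hoeffding's inequality for the binomial distribution with parameters $2t$ and $3/4$, fewer than $t$ steps are good with probability at most $e^{-t/4}$.

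Now suppose that $\tau>2t$ and at least $t$ steps are good. Every $P_i$ has length at most $4\mathcal D$, and all later paths avoid $B_G(P_i,\epsilon\mathcal D/2)$. So some $t$ of the pairs $(x_i,y_i)$ are linkable. By Lemma 9 and a union bound, this has probability at most $\binom{2t}{t}16^{-t}\le4^{-t}\le e^{-t/4}$. ∎

**Proof of Theorem 2(a).** For $K_r$-minor-free graphs, we have $\sigma_{\mathcal G}=O(r\log r)$ and $\beta=O(\log r)$. Condition (2) holds once $t$ exceeds a constant multiple of $\sigma_{\mathcal G}^2\sqrt{\beta/\epsilon}$ or of $\sigma_{\mathcal G}^{4/3}n^{1/3}$. Now apply Lemma 10. ∎

### C.2 Universally $k$-Path Separable Graphs

It remains to find a small excluded minor. We use a standard pruning argument for routings.

**Lemma 11 (An Excluded Hypercube).** *If $2^d>2k(4d+1)(d+1)$, then the $d$-dimensional hypercube with unit lengths and weights has no $k$-path separator.*

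*Proof.* Let $N=2^d$. For each of the $N^2$ ordered pairs of nodes, take the *route* that corrects the coordinates in order. It has at most $d$ edges. For each $j=0,\dots,d$, exactly $N$ routes are at a given node after the first $j$ coordinates. So each node lies on at most $(d+1)N$ routes.

Suppose that $S_1,S_2,\dots$ are the paths of a $k$-path separator, listed round by round. Initially, all routes are *alive*. For each $S_i$ in turn, we kill the live routes that meet it. After that, whenever a node is the start of at most $N/2$ live routes, we kill these too. The second rule at most doubles the number of killed routes.

Consider the moment before we treat $S_i$. Any two nodes that still start a live route each start more than $N/2$ of them, so they have live routes to a common end. Thus any two nodes on live routes are within distance $4d$ in the union of the live routes. This union avoids all earlier separator paths. Since $S_i$ is a shortest path in a graph that contains this union, it has at most $4d+1$ nodes on live routes.

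In total, at most $2k(4d+1)(d+1)N<N^2$ routes are killed. So some node starts more than $N/2$ live routes at the end. Its component after deleting the separator has more than $N/2$ nodes, a contradiction. ∎

**Proof of Theorem 2(b).** Take the smallest $d$ that satisfies Lemma 11. The hypercube $F$ of this dimension has $O(k\log^2(2k))$ nodes and $O(k\log^3(2k))$ edges. Universally $k$-path separable graphs are closed under minors [DG10], so $G$ is $F$-minor-free.

Let $\mathcal G$ be the class of $F$-minor-free graphs. Its members also exclude the clique on $|V(F)|$ nodes, so Lemma 2 gives $\beta=O(\log(2k))$. Lemma 1(2) gives $\sigma_{\mathcal G}(6t)^2=O(k\log^3(2k)\log^2(6t))$. Hence (2) holds once $t/\log^2(6t)$ exceeds a constant multiple of $k\,\epsilon^{-1/2}\log^{7/2}(2k)$. This is the case for all $t\ge Ck\,\epsilon^{-1/2}\log^6(2k/\epsilon)$ if $C$ is large enough. Lemma 10 completes the proof. ∎
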